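# The bias and the simulation cost of p-values based on an estimated correlation matrix

Claude

*Autonomous unpublished manuscript*

**Summary.** The p-value of a change point scan over $m$ locations can be computed by estimating the correlation matrix of the scanned statistics from $B$ null simulations and integrating a multivariate normal density. We study the finite-sample error of this procedure. For normal draws, we prove that its bias always has the same sign: for every correlation matrix and every positive threshold, the expected p-value is nondecreasing in $B$ and never exceeds its target. We also determine the worst-case number of draws required. The relative error vanishes simultaneously over all positive thresholds if and only if $B$ grows faster than $(\log m)^2\log\log m$, whereas at a single threshold the iterated logarithm is absent. A deterministic comparison inequality gives a further guarantee for the non-normal scan statistics themselves.

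## 1. Introduction

The goal of this paper is to describe the error made when the p-value of a maximum is computed from an estimated correlation matrix. Barnett (2023) proposed such a p-value, $\hat p$, for detecting recent changes in the behavior of monitored patients, where repeated testing calls for very small significance levels. He compared it with the proportion $\tilde p$ of simulated maxima that exceed the observed one. For a fixed correlation matrix and $B\to\infty$, he bounded $\operatorname{var}(\hat p)/\operatorname{var}(\tilde p)$ by a matrix-dependent multiple of $p(\log p)^2/(1-p)$, and he cautioned that wide scanning windows erode this advantage. The comparison leaves two questions. Since $\tilde p$ is unbiased and $\hat p$ is not, in which direction does $\hat p$ err? And since one estimated matrix will be reused at whatever thresholds are later observed, how many draws make it accurate at all of them?

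Most related work concerns the size of normal approximation errors. Chernozhukov, Chetverikov and Kato (2015) and Chernozhukov et al. (2026) bound absolute errors, which say little about very small p-values. Zhang and Lu (2021) compare two normal maxima in relative error. Their bound has order $(\log m)^{5/2}\Delta_\infty^{1/2}$, where $\Delta_\infty$ is the largest difference between covariances, and applies to thresholds of order at most $\sqrt{\log m}$. Closest to our second question is the preprint arXiv:2612.20356. It gives minimax rates for estimating a Gaussian maximum tail in relative error, at one threshold and over all thresholds, in a class of sampling distributions that need not be normal. We treat normal sampling with an unrestricted correlation matrix.

The first question has precedents in integral geometry. Taylor and Worsley (2007) use normalized residuals to estimate, without bias, the coefficients of the Euler characteristic approximation for smooth fields. Random projections likewise preserve the expected lower-order intrinsic volumes of a convex cone (see Amelunxen, Lotz and Walvin, 2020). These identities do not cover the exact tail probability of a maximum over an arbitrary set, for which we obtain an inequality that appears to be new.

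Section 2 fixes the model, and Section 3 establishes the sign of the bias. Section 4 bounds the sensitivity of the p-value to the correlations, and Section 5 finds the number of draws required. All proofs are in the appendix.

## 2. Model

Under the null hypothesis of Barnett (2023), the observations $Y_{ij}\sim N(\mu_i,1)$ are independent across features $i\le q$ and times $j\le n$. A change after time $k$ is assessed through

$$U_{ik}=\frac{\sum_{j>k}(Y_{ij}-\bar Y_i)}{\sqrt{k(n-k)/n}},\qquad Z_k^*=\Phi^{-1}\Big\{F_q\Big(\sum_{i=1}^qU_{ik}^2\Big)\Big\},$$

where $F_q$ is the $\chi_q^2$ distribution function. The scan covers $n-m_1\le k\le n-m_0$, with $1\le m_0<m_1<n$, so $Z^*$ has $m=m_1-m_0+1\ge2$ coordinates.

For any $m\times m$ correlation matrix $\Sigma$, possibly singular, take $X\sim N(0,\Sigma)$ and define

$$p_\Sigma(a)=\operatorname{pr}(\max_iX_i>a),\qquad N_\Sigma(a)=p_\Sigma(a)/\bar\Phi(a)\in[1,m],$$

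where $\bar\Phi=1-\Phi$. Thus $N_\Sigma$ is an effective number of tests. Both functions are continuous in $(\Sigma,a)$. Our results concern $a>0$, which includes every p-value below $1/2$.

Let $\hat\Sigma$ be the sample correlation matrix of $B$ independent draws with correlation $\Sigma$. The target is $p=p_\Sigma$ and the estimate is $\hat p=\hat p_B=p_{\hat\Sigma}$.

In the *normal model* the draws are $N(0,\Sigma)$, as in Barnett's variance calculation. Write $\Sigma_{ij}=\theta_i^T\theta_j$ with unit vectors $\theta_i\in\mathbb R^m$, and put $d=B-1$. Then $\hat\Sigma$ is distributed as the Gram matrix of

$$\hat\theta_i=G\theta_i/|G\theta_i|,\tag{1}$$

where $G$ is a $d\times m$ matrix of independent standard normal variables. The vector $Z^*$ has normal margins but is not jointly normal, and is treated separately in Corollary 3. The letters $c,C$ denote positive absolute constants that may change between occurrences.

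## 3. Direction of the bias

Sample correlations are biased toward zero, and reducing a correlation increases $p_\Sigma$. One might therefore expect $\hat p$ to be biased upward when the statistics are positively correlated. This never happens.

**Theorem 1.** *In the normal model, for every $\Sigma$, $a>0$ and $B\ge3$,*

$$E\hat p_B(a)\le E\hat p_{B+1}(a)\le p(a).$$

The proof shows that projecting any finite set of unit vectors onto a random hyperplane, and renormalizing them, cannot increase the average tail probability. As singular matrices are allowed, the theorem includes maxima of absolute values.

The theorem also bounds spurious correlations. Let $\hat r$ be the largest sample correlation between the $m$ coordinates and an independent normal noise variable, based on $B$ observations. If $R\sim\chi_{B-1}$ is independent of $\hat r$, then (1) gives

$$\operatorname{pr}(R\hat r>a)=E\hat p_B(a)\le p_\Sigma(a).$$

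Fan, Shao and Zhou (2018) approximate maximum spurious correlations by normal maxima asymptotically. For normal data, this one-sided comparison holds at every sample size and dimension.

## 4. Sensitivity of p-values to the correlation matrix

On the scale of Fisher's transformation, the sensitivity of $\log p$ is bounded independently of the threshold.

**Theorem 2.** *Let $\Sigma,\Sigma'$ be correlation matrices with off-diagonal entries in $(-1,1)$, and let $\Delta=\max_{i<j}|\operatorname{artanh}\Sigma_{ij}-\operatorname{artanh}\Sigma'_{ij}|$. Then*

$$\sup_{a>0}\left|\log\frac{p_{\Sigma'}(a)}{p_\Sigma(a)}\right|\le(2+\log m)(e^{2\Delta}-1).$$

This statement is deterministic, so it applies to simulations of the actual scan.

**Corollary 3.** *Let $\Sigma=\operatorname{cor}(Z^*)$ and compute $\hat\Sigma$ from $B$ null draws of $Z^*$. If $0<\delta<1$ and $B\ge Cm_1^2\log(m/\delta)$, then with probability at least $1-\delta$,*

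$$\sup_{a>0}\left|\log\frac{\hat p(a)}{p(a)}\right|\le Cm_1(\log m)\sqrt{\frac{\log(m/\delta)}B}.$$

For a one-week window, the relative simulation error is therefore of order $B^{-1/2}$, uniformly in the length of follow-up, the number of features and the significance level.

## 5. Number of simulations required

In the normal model, $\Delta$ is typically of order $\sqrt{(\log m)/B}$ at worst, so Theorem 2 gives accuracy when $B\gg(\log m)^3$. Treating the bias and the fluctuations separately improves on this.

**Theorem 4.** *In the normal model, suppose $B\ge C(\log m)^2$. For every $\Sigma$, $a>0$ and $t>0$,*

$$\operatorname{pr}\left\{\left|\log\frac{\hat p(a)}{p(a)}\right|>t\right\}\le2\exp\left\{-\frac{cBt^2}{(\log m)^2}\right\}.\tag{2}$$

*Moreover, for $0<t\le1$,*

$$\operatorname{pr}\left\{\sup_{a>0}\left|\log\frac{\hat p(a)}{p(a)}\right|>t\right\}\le\frac{C\log m}{t}\exp\left\{-\frac{cBt^2}{(\log m)^2}\right\}.\tag{3}$$

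Integrating (2) yields

$$\frac{E(\hat p-p)^2}{\operatorname{var}(\tilde p)}\le\frac{Cp(\log m)^2}{1-p}.$$

Unlike Barnett's comparison, this includes the bias, has no asymptotic remainder or factor $(\log p)^2$, and is uniform in $\Sigma$.

The factor $\log m$ in front of the exponential in (3) comes from a union bound, but its cost is unavoidable.

**Theorem 5.** *In the normal model, for all sufficiently large $m$, all $B\ge3$ and every estimator $\check p(\cdot)$ based on $\hat\Sigma$,*

$$\sup_\Sigma\operatorname{pr}\left[\sup_{a>0}\left|\log\frac{\check p(a)}{p(a)}\right|\ge c\min\left\{1,(\log m)\sqrt{\frac{\log\log m}B}\right\}\right]\ge\frac14.$$

*If the supremum over $a$ is moved outside the probability, the same holds with $\log\log m$ replaced by $1$.*

Consequently, as $m\to\infty$, we have $\sup_{a>0}|\hat p(a)/p(a)-1|\to0$ in probability, uniformly in $\Sigma$, exactly when

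$$\frac{B}{(\log m)^2\log\log m}\to\infty.$$

For one arbitrary threshold fixed before simulating, the condition is $B/(\log m)^2\to\infty$. No other function of the sample correlation matrix improves either requirement.

## 6. Discussion

Under normal sampling, estimating the correlation matrix makes p-values no larger on average, and a number of draws polylogarithmic in $m$ makes the discrepancy small at every level. Theorem 1 concerns the mean at a fixed threshold and does not by itself determine the size of the resulting test. Theorem 5 is a worst-case statement, built from singular matrices and very high thresholds, so particular scans may need fewer draws.

Throughout, the target is the normal integral $p_\Sigma$. The error from approximating the joint law of $Z^*$ by a normal law is a separate matter. We also leave open whether Theorem 1 persists when the draws are copies of $Z^*$.

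## References

Amelunxen, D., Lotz, M., and Walvin, J. (2020). Effective condition number bounds for convex regularization. *IEEE Transactions on Information Theory* **66**, 2501–2516.

Barnett, I. (2023). Non-asymptotic inference for multivariate change point detection. arXiv:2304.04644.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* **162**, 47–70.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

*Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums* (2026). Preprint, arXiv:2612.20356.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica* **53**, 281–301.

Fan, J., Shao, Q.-M., and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Annals of Statistics* **46**, 989–1017.

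Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* **50**, 265–289.

Hüsler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statistics & Probability Letters* **7**, 283–286.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Mathematics* **1807**, 169–187.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* **1206**, 167–241.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41**, 351–360.

Taylor, J. E. and Worsley, K. J. (2007). Detecting sparse signals in random fields, with an application to brain mapping. *Journal of the American Statistical Association* **102**, 913–928.

Zhang, L. and Lu, J. (2021). StarTrek: combinatorial variable selection with false discovery rate control. arXiv:2108.09904.

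## Appendix

### A.1 Proof of Theorem 1

**Lemma A.1.** *Let $\theta_1,\ldots,\theta_m$ be unit vectors in $\mathbb R^r$, $r\ge3$. Let $\pi$ be the projection onto $u^\perp$, where $u$ is a uniform unit vector, and let $g$ be an independent standard normal vector. For $a>0$,*

$$\operatorname{pr}\left(\max_i\frac{g^T\pi\theta_i}{|\pi\theta_i|}>a\right)\le\operatorname{pr}(\max_ig^T\theta_i>a).$$

*Proof.* Write $\pi g=Rv$, where $(v,u)$ is a uniform orthonormal pair and $R\sim\chi_{r-1}$ is independent of it. Put $x_i=v^T\theta_i$ and $y_i=u^T\theta_i$, so that $x_i^2+y_i^2<1$ almost surely. With $s=a/R$, the event on the left is

$$\mathcal A=\{x_i>s\sqrt{1-y_i^2}\text{ for some }i\}.$$

It is empty if $s\ge1$. Condition on $R$, with $s<1$, and define

$$h(\varphi)=\max_i(x_i\cos\varphi+y_i\sin\varphi),\qquad w(\varphi)=I_{\{h(\varphi)>s\}}\arcsin\sqrt{\frac{h(\varphi)^2-s^2}{1-s^2}},$$

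where $w=0$ when the indicator vanishes. The function $w$ is a maximum of finitely many absolutely continuous functions, so it is absolutely continuous.

Suppose $x_i>s\sqrt{1-y_i^2}$. Choose $|\varphi|<\pi/2$ with $(\cos\varphi,\sin\varphi)$ proportional to $(x_i/s^2,y_i)$. Then

$$h(\varphi)\ge\sqrt{x_i^2/s^2+y_i^2}\,\sqrt{s^2\cos^2\varphi+\sin^2\varphi}>\sqrt{s^2+(1-s^2)\sin^2\varphi},$$

so $w(\varphi)>|\varphi|$. Rotating $(v,u)$ within its plane preserves its law and translates $w$. Averaging over these rotations gives $\operatorname{pr}(\mathcal A\mid R)\le E(|\mathcal U|\mid R)/(2\pi)$, where $|\mathcal U|$ is the length of the union $\mathcal U$ of the arcs $(\varphi-w(\varphi),\varphi+w(\varphi))$. We claim that

$$|\mathcal U|\le\int_{\{w>0\}}\max(1,|w'|)\,d\varphi.\tag{4}$$

This is immediate if $w>0$ on the whole circle. Otherwise, let $(\alpha,\beta)$ be a component of $\{w>0\}$. Since $w$ vanishes at its endpoints, every $\varphi$ in it satisfies

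$$\varphi-w(\varphi)\ge\alpha-\int_\alpha^\beta(w'-1)_+,\qquad \varphi+w(\varphi)\le\beta+\int_\alpha^\beta(-w'-1)_+.$$

Its arcs therefore cover length at most $\int_\alpha^\beta\max(1,|w'|)$. Summing over components proves (4).

Let $H=h(0)=\max_iv^T\theta_i$. The maximizing vector is almost surely unique, and given $v$, the vector $u$ is uniform on the unit sphere of $v^\perp$. Hence $h'(0)=\zeta\sqrt{1-H^2}$, where $\zeta$ is independent of $(H,R)$ and is distributed as a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. On $\{H>s\}$, with $b=a/H$,

$$|w'(0)|=\frac{H|h'(0)|}{\sqrt{(1-H^2)(H^2-s^2)}}=\frac{R|\zeta|}{\sqrt{R^2-b^2}}.$$

The variables $Z=R\zeta\sim N(0,1)$ and $V=R^2-Z^2\sim\chi^2_{r-2}$ are independent of each other and of $H$. By (4) and stationarity,

$$\operatorname{pr}(\mathcal A)\le E\left[I_{\{H>0,\ Z^2+V>b^2\}}\max\left\{1,\frac{|Z|}{\sqrt{Z^2+V-b^2}}\right\}\right].$$

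Condition on $H>0$ and $V$. If $V\ge b^2$, the conditional expectation is $1$. If $V<b^2$, the substitution $y^2=z^2+V-b^2$ shows that it is

$$\int_{z^2>b^2-V}\frac{|z|\phi(z)\,dz}{\sqrt{z^2+V-b^2}}=e^{-(b^2-V)/2}.$$

In both cases it equals the probability that $V$ plus an independent $\chi_2^2$ variable exceeds $b^2$. Thus $\operatorname{pr}(\mathcal A)\le\operatorname{pr}(\chi_rH>a)$, with $\chi_r$ independent of $H$. This is the assertion. ∎

Now take $r=d+1$ and apply the lemma, conditionally on an $r\times m$ standard normal matrix $G$, to the vectors (1). Given $u$, the matrix $\pi G$ is a $d\times m$ standard normal matrix in an orthonormal basis of $u^\perp$. Therefore $E\hat p_B\le E\hat p_{B+1}$. Finally, $E\hat p_B\to p$ by the law of large numbers and bounded convergence. ∎

### A.2 Proof of Theorem 2

Let $\Sigma$ be nonsingular, with normal distribution function $F$, and put $p_{ij}=\partial_i\partial_jF(a,\ldots,a)$ for $i\ne j$. Writing $\phi_2$ for the standard bivariate normal density, Plackett's (1954) identity states that $\partial F/\partial\Sigma_{ij}=\partial_i\partial_jF$. Thus

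$$-\frac{\partial p}{\partial\Sigma_{ij}}=p_{ij}=\phi_2(a,a;\Sigma_{ij})\operatorname{pr}(X_l\le a,\ l\ne i,j\mid X_i=X_j=a).\tag{5}$$

Set $L=4+2\log m$, $N=N_\Sigma$ and $D=\sum_{i<j}(1-\Sigma_{ij})p_{ij}$.

**Lemma A.2.** *The function $N$ is nondecreasing on $\mathbb R$. For $a>0$:*

- *(a) $N(sa)\le s^LN(a)$ for all $s\ge1$;*
- *(b) $D\le p\log m$ if $a^2\ge1+2\log m$;*
- *(c) $\sum_{i<j}(1-\Sigma_{ij}^2)p_{ij}\le Lp$.*

*Proof.* We have $\partial_iF(x)=\phi(x_i)\operatorname{pr}(X_l-\Sigma_{il}X_i\le x_l-\Sigma_{il}x_i,\ l\ne i)$. Hence $\sum_j\Sigma_{ij}\partial_j\partial_iF=-x_i\partial_iF$, and summing over $i$ gives

$$2D=-p''-ap'.\tag{6}$$

So $-p'/\phi$ is nondecreasing, a known fact (see Chernozhukov et al., 2015). Since $N(a)$ is its $\phi$-weighted average over $(a,\infty)$, the function $N$ is nondecreasing too.

Write $p(a)=\bar\Phi\{\psi(a)\}$, so that $\psi\le a$. Ehrhard's (1983) inequality says that $\Phi^{-1}$ of the standard normal measure is concave under Minkowski combinations of convex sets. Applied to $\mathcal K_a=\{g:\max_i\theta_i^Tg\le a\}$, it shows that $\psi$ is concave. Because $e^{x^2/2}\bar\Phi(x)$ decreases and $N\le m$,

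$$a^2-\psi_+^2\le2\log m\qquad(a>0).\tag{7}$$

Thus $\psi(a)/a\to1$ as $a\to\infty$, and concavity gives $\psi'\ge1$.

The normal hazard $\lambda=\phi/\bar\Phi$ satisfies $0<\lambda'<1$, and $\lambda(x)\le x+1/x$ for $x>0$. Now $a(\log N)'\le a\{\lambda(a)-\lambda(\psi)\}$. This is at most $a(a-\psi)\le a^2-\psi^2$ if $\psi\ge0$, and at most $a^2+1$ otherwise. Part (a) follows from (7).

If $\psi\ge1$, put $x=\psi\psi'\ge\psi$. By (6) and concavity,

$$2D\le\frac{\phi(\psi)}\psi\,x(a-x)\le\frac{\phi(\psi)}\psi\,\frac{a^2-\psi^2}2\le2p\log m.$$

In view of (7), this proves (b). It also proves (c) when $\psi\ge1$.

If $\psi<1$, then $a^2+3\le L$, and we use the disjoint normal regions of Nazarov (2003). For $i<j$, consider the points $x+s\theta_i+t\theta_j$, where $s,t>0$ and $x\in\mathcal K_a$ has exactly the constraints $i,j$ active. Their nearest point in $\mathcal K_a$ is $x$, so these regions are disjoint and lie outside $\mathcal K_a$. The normal measure of such a region is

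$$(1-\Sigma_{ij}^2)p_{ij}\int_0^\infty\!\!\int_0^\infty e^{-a(s+t)-|s\theta_i+t\theta_j|^2/2}\,ds\,dt.$$

The double integral is at least

$$\int_0^\infty ye^{-ay-y^2/2}dy=1-\frac a{\lambda(a)}\ge\frac1{a^2+3},$$

by the Mills ratio bound $1/\lambda(a)\le(a^2+2)/(a^3+3a)$. The measures sum to at most $p$, proving (c). ∎

Along the segment from $\Sigma$ to $\Sigma'$, each off-diagonal entry $\rho_t$ satisfies

$$\frac{|\rho_1-\rho_0|}{1-\rho_t^2}\le\frac{|\rho_1-\rho_0|}{\min(1-\rho_0^2,1-\rho_1^2)}\le e^\Delta\sinh\Delta,$$

since $\tanh z'-\tanh z=\sinh(z'-z)/(\cosh z\cosh z')$. Integrating (5) and using (c) proves the theorem for nonsingular matrices. The theorem and the monotonicity of $N$ extend to singular matrices by continuity. ∎

### A.3 Proof of Corollary 3

For $j<k$ in the window,

$$\operatorname{cor}(U_{ij},U_{ik})^2=\frac{j(n-k)}{k(n-j)}\le1-\frac1{m_1}.$$

Each $Z_k^*$ is the same even, centered function of the standard normal vector $(U_{1k},\ldots,U_{qk})$. Its Hermite expansion contains only positive even degrees, so the off-diagonal entries of $\Sigma$ lie in $[0,1-1/m_1]$.

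Products of two standard normal variables are sub-exponential whatever their dependence. Bernstein's inequality and a union bound over the first and second sample moments give $\max|\hat\Sigma_{jk}-\Sigma_{jk}|\le C\sqrt{\log(m/\delta)/B}$ with probability at least $1-\delta$. The condition on $B$ makes this at most $1/(2m_1)$. Then $\Delta\le2m_1\max|\hat\Sigma_{jk}-\Sigma_{jk}|\le1$, and Theorem 2 applies. ∎

### A.4 Proof of Theorem 4

By continuity it suffices to prove (2) for nonsingular $\Sigma$. Put $\sigma=L/\sqrt d$. The hypothesis on $B$ allows us to take $\sigma$ below any fixed positive constant. We first complement Theorem 1 with a lower bound.

**Lemma A.3.** *For every $a>0$, $E\hat p(a)\ge(1-C\sigma)p(a)$.*

*Proof.* Put $\nu=d-1$, $K_{ij}=1-\Sigma_{ij}$ and $\epsilon=A/\sqrt d$. We first choose the absolute constant $A$ large, and then take $\sigma$ small enough that $\epsilon\le1/4$. Since $\log m\le\sqrt d$, each term $Cm^2\sqrt d\,e^{-c\epsilon d}$ arising below is then at most $\sigma$.

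Let $\xi$ be an independent standard normal vector in $\mathbb R^d$, so that $E\hat p=\operatorname{pr}(\max_i\xi^T\hat\theta_i>a)$. Rotate $\xi$ onto the first axis and write $G\theta_i=(X_i,W_i)$, with $W_i\in\mathbb R^\nu$. For $R=|\xi|>a$, set $\eta=\sqrt{R^2-a^2}$ and $\kappa=a/\eta$. Then

$$E\hat p=\operatorname{pr}(R>a,\ X_i>\kappa|W_i|\text{ for some }i).$$

Given $R$, define

$$\mu=\begin{cases}\kappa^2-\epsilon(1+\kappa^2),&\kappa^2\ge2\epsilon(1+\kappa^2),\\0,&\text{otherwise},\end{cases}\qquad\Gamma_{ij}=\Sigma_{ij}e^{-\mu K_{ij}}.$$

By the Schur product theorem, $\Gamma$ is a nonsingular correlation matrix. Always $1+\mu\ge(1-2\epsilon)(1+\kappa^2)$, and if $\mu>0$ then $\epsilon\le\kappa^2/2\le\mu\le\kappa^2$.

*Step 1: a common denominator.* With $S\sim\chi_\nu$ and $R$ fixed, we show that

$$\operatorname{pr}(X_i>\kappa|W_i|\text{ for some }i)\ge Ep_\Gamma(\kappa S)-Cm^2(1+\kappa^2)^{-\nu/2}e^{-c\epsilon d}.\tag{8}$$

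If $\mu=0$, this follows by choosing the index that maximizes $X_i$, which is independent of the $W_i$.

For $\mu>0$ we use an interpolation in the manner of Gordon (1985). Let $W_i^t=\sqrt{1-t}\,W_i+\sqrt t\,W_0$, with $W_0$ independent and standard normal. Let $F_t$ be the normal distribution function with correlation $(1-t)\Sigma+t\Gamma$, and put $\Psi(t)=EF_t(\kappa|W_1^t|,\ldots,\kappa|W_m^t|)$. The left side of (8) is $1-\Psi(0)$, while $Ep_\Gamma(\kappa S)=1-\Psi(1)$. Gaussian integration by parts, justified by smoothing the norm at zero, gives

$$\Psi'(t)=\sum_{i<j}E\{\partial_i\partial_jF_t\cdot(\Gamma_{ij}-\Sigma_{ij}+\kappa^2K_{ij}\omega_{ij})\},$$

where $\omega_{ij}$ is the cosine of the angle between $W_i^t$ and $W_j^t$. Fix a pair and drop its subscripts. Since $\Sigma-\Gamma\le\mu K$, the last factor is at least $-2\kappa^2K I_{\mathcal E}$, where

$$\mathcal E=\{\kappa^2(1-\omega)>\epsilon(1+\kappa^2)\}.$$

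Let $r=1-(1-t)K$ and $\rho=(1-t)\Sigma+t\Gamma\le r$. Define the decreasing function $\beta(r)$ to be $1/(1+r)$ for $r\ge0$ and $1/(1-r^2)$ for $r<0$. Then

$$\partial_i\partial_jF_t\le\phi_2(\kappa|W_i^t|,\kappa|W_j^t|;\rho)\le\frac{M}{\sqrt{1-\rho^2}},\qquad M=e^{-\beta(r)\kappa^2(|W_i^t|^2+|W_j^t|^2)/2}.$$

The vectors $W_\pm=(W_i^t\pm W_j^t)/\sqrt2$ are independent, with coordinate variances $1\pm r$. Setting $\tau=\min\{1,(1-r)/(1+r)\}$, we obtain

$$EM=\prod_\pm\{1+\beta(r)\kappa^2(1\pm r)\}^{-\nu/2}\le\{(1+\kappa^2)(1+\kappa^2\tau)\}^{-\nu/2}.$$

We claim that

$$E(MI_{\mathcal E})\le(1+\kappa^2)^{-\nu/2}(1+\kappa^2\tau)^{-2}e^{-c\epsilon d}.\tag{9}$$

If $\kappa^2\tau\ge\epsilon/8$, this follows from the bound on $EM$. Otherwise $\tau<1$, so $r>0$. Under the law tilted by $M/EM$, the vectors $W_-$ and $W_+$ remain independent and normal, with variance ratio at most $\tau(1+\kappa^2)$. Since $1-\omega\le2|W_-|^2/|W_+|^2$, the event $\mathcal E$ requires a ratio of independent $\chi_\nu^2$ variables to exceed $4$. By Chernoff's bound this has probability at most $(4/5)^\nu$, proving (9).

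With $x=\kappa^2K$, we have $1-\rho^2\ge t(1-e^{-x/2})$ and $\kappa^2\tau\ge(1-t)x/2$. Splitting at $t=1/2$ shows that

$$\sup_{x>0}\int_0^1\frac{x\,dt}{\sqrt{t(1-e^{-x/2})}\,\{1+(1-t)x/2\}^2}<\infty.$$

Integrating the lower bound on $\Psi'$ now gives (8).

*Step 2: returning to $\Sigma$.* We show that if $\eta\ge\sqrt d/2$, then

$$N_\Gamma(a/\sqrt{1+\mu})\ge(1-C\sigma)N_\Sigma(a).\tag{10}$$

Only $\mu>0$ needs proof. In that case $a^2\ge\epsilon d/2\ge1+2\log m$. Define

$$\Sigma^\circ=(1-\epsilon)\Sigma+\epsilon\mathbf1\mathbf1^T,\qquad\Gamma^\circ=\frac{\Gamma+\mu\mathbf1\mathbf1^T}{1+\mu}.$$

Integrating (5) with Lemma A.2(b) gives

$$N_{\Sigma^\circ}(a)\ge(1-\epsilon)^{\log m}N_\Sigma(a).\tag{11}$$

Put $K_0=\epsilon/\mu\le1$. The quantity $1-\Gamma^\circ_{ij}$ is at least $K_{ij}/(1+\mu K_{ij})$ when $K_{ij}\le1$, and at least $1/(1+\mu)$ otherwise. It is therefore always at least $(1-\epsilon)\min(K_{ij},K_0)$. So $\Gamma^\circ_{ij}>\Sigma^\circ_{ij}$ implies $\Gamma^\circ_{ij}\le\rho_0=1-K_0/2$. By (5),

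$$p_{\Sigma^\circ}(a)-p_{\Gamma^\circ}(a)\le m^2\int_{-1}^{\rho_0}\phi_2(a,a;\rho)\,d\rho\le m^2\bar\Phi\Big(a\sqrt{\tfrac2{1+\rho_0}}\Big)\le m^2\bar\Phi(a)e^{-a^2K_0/8}.$$

Here the integral is the probability that two variables with correlation $\rho_0$ both exceed $a$, and we bounded it using their sum. Since $a^2K_0\ge\epsilon d/4$,

$$N_{\Gamma^\circ}(a)\ge N_{\Sigma^\circ}(a)-\sigma.\tag{12}$$

Next take independent standard normal variables $X_0,Z_0$, and let $b=a\sqrt{1+\mu}-\sqrt\mu Z_0$. Then $p_{\Gamma^\circ}(a)=Ep_\Gamma(b)=E\{N_\Gamma(b)I_{\{X_0>b\}}\}$. The variables

$$T=\frac{X_0+\sqrt\mu Z_0}{\sqrt{1+\mu}},\qquad Z=\frac{Z_0-\sqrt\mu X_0}{\sqrt{1+\mu}}$$

are independent and standard normal. The event $X_0>b$ is the event $T>a$, and on it $b\le(a+\sqrt\mu|Z|)/\sqrt{1+\mu}$. As $\sqrt\mu/a\le2/\sqrt d$, Lemma A.2 gives

$$N_{\Gamma^\circ}(a)\le N_\Gamma(a/\sqrt{1+\mu})\,Ee^{2\sigma|Z|}.$$

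Together with (11), (12) and $N_\Sigma\ge1$, this proves (10).

*Step 3: averaging over $R$.* Since $(1+\kappa^2)^{-1/2}=\eta/R$, changing variables from $R$ to $\eta$ in the $\chi_d$ density gives

$$E\{(1+\kappa^2)^{-\nu/2}I_{\{R>a\}}\}=e^{-a^2/2}E\frac{\chi_d}{\sqrt{\chi_d^2+a^2}}\le C\sqrt d\,\bar\Phi(a).$$

The averaged error in (8) is thus at most $\sigma\bar\Phi(a)$.

For the main term, take a standard normal $X_0$ independent of $(R,S)$ and now set

$$R_1=\sqrt{X_0^2+S^2},\qquad T=RX_0/R_1,\qquad R_2=RS/R_1.$$

This exchanges two independent $\chi_d$ radii, so $R_1\sim\chi_d$, $T\sim N(0,1)$ and $R_2\sim\chi_\nu$ are independent. Moreover,

$$E\{p_\Gamma(\kappa S)I_{\{R>a\}}\}=\bar\Phi(a)E\{N_\Gamma(\kappa S)\mid T>a\}.$$

On $T>a$ we have $\eta^2=R_2^2+T^2-a^2$ and $\kappa S\sqrt{1+\mu}/a\ge\sqrt{1-2\epsilon}\,R_1R_2/\eta^2\ge e^{-\Xi}$, where

$$\Xi=2\epsilon+|\log(R_1/R_2)|+(T^2-a^2)/R_2^2.$$

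Since $E(T^2-a^2\mid T>a)\le2$, we have $E(\Xi\mid T>a)\le C/\sqrt d$. Also $\operatorname{pr}(\eta<\sqrt d/2\mid T>a)\le e^{-cd}$. Outside that event, (10) and Lemma A.2 give $N_\Gamma(\kappa S)\ge e^{-L\Xi}(1-C\sigma)N_\Sigma(a)$. Taking expectations proves the lemma. ∎

*Fluctuations.* Let $f(G)=\log N_{\hat\Sigma}(a)\in[0,\log m]$ and $z_{ij}=\operatorname{artanh}\hat\Sigma_{ij}$. By Theorem 2, $f$ is locally Lipschitz wherever no pair $G\theta_i,G\theta_j$ is linearly dependent, and $|\nabla f|\le L\max_{i<j}|\nabla z_{ij}|$ almost everywhere.

Fix a pair, let $\rho=\hat\Sigma_{ij}$, and let $P$ be the $d\times2$ matrix representing $G$ on an orthonormal basis of $\operatorname{span}(\theta_i,\theta_j)$. Any perturbation $\dot P$ equals $OP$ with $O=\dot P(P^TP)^{-1}P^T$. It changes $\rho$ at rate $\operatorname{tr}(OH)$, where

$$H=\hat\theta_i\hat\theta_j^T+\hat\theta_j\hat\theta_i^T-\rho(\hat\theta_i\hat\theta_i^T+\hat\theta_j\hat\theta_j^T).$$

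The nonzero eigenvalues of $H$ are $\pm(1-\rho^2)$. Consequently $|\nabla z_{ij}|^2\le2\operatorname{tr}\{(P^TP)^{-1}\}$. Each diagonal entry of this inverse is the reciprocal of a $\chi_{d-1}^2$ variable.

For $k=\lfloor d/4\rfloor\ge\log m$, we have $E(\chi_{d-1}^2)^{-k}=\prod_{l=1}^k(d-1-2l)^{-1}\le(3/d)^k$. Bounding the maximum of the $k$th powers by their sum gives $\|\nabla f\|_{2k}\le C\sigma$. The exceptional set has codimension $d-1\ge2$, so almost every line avoids it and $f$ belongs to the Gaussian Sobolev space. Pisier's (1986) inequality, $\|f-Ef\|_r\le C\sqrt r\,\|\nabla f\|_r$, therefore yields

$$\|f-Ef\|_r\le C\sigma\sqrt r\qquad(1\le r\le2k).$$

For $r>2k$ the same bound follows from $|f-Ef|\le\log m$. Hence $f-Ef$ is sub-Gaussian with scale $C\sigma$, and $0\le\log Ee^f-Ef\le C\sigma^2$. Theorem 1 and Lemma A.3 give $|\log Ee^f-\log N_\Sigma(a)|\le C\sigma$. Thus $\log(\hat p/p)=f-\log N_\Sigma(a)$ has $L^r$ norm at most $C\sigma\sqrt r$ for every $r\ge1$, which proves (2).

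*All thresholds.* The functions $\log N_\Sigma$ and $\log N_{\hat\Sigma}$ extend continuously and monotonically to $[0,\infty]$. By Fatou's lemma, the bound (2) on their difference holds at the endpoints too. Partition $[0,\infty]$ into at most $1+2(\log m)/t$ intervals on each of which $\log N_\Sigma$ increases by at most $t/2$. By monotonicity, the largest error exceeds the largest error at a partition point by at most $t/2$. A union bound proves (3). ∎

### A.5 Proof of Theorem 5

We construct independent blocks, each of which dominates the p-value at a different threshold. Let $J$ be the largest integer with $J2^{57J^2}\le m$. Then $J^2\asymp\log m$, and $J\ge4$ for large $m$. For $J<j\le2J$, put

$$r_j=24Jj,\qquad n_j=8^{4J^2-j^2}.$$

Block $j$ consists of the standardized versions of the $n_j2^{r_j}\le2^{57J^2}$ variables

$$Z_j/s_j+\gamma\Big(\sum_{l=1}^{r_j}\pm g_{jl}+\Lambda g'_{jh}\Big),$$

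over all choices of signs and $h\le n_j$. Here all $Z_j,g_{jl},g'_{jh}$ are independent and standard normal, and $s_j,\gamma,\Lambda>0$. Repeat a coordinate to bring the total to $m$.

We use the scaling of Hüsler and Reiss (1989), with $a=x/\gamma$ and $\gamma\to0$. Put $H_j=\sum_l|g_{jl}|+\Lambda\max_hg'_{jh}$ and $v_j=r_j+\Lambda^2$. The effective number of tests in block $j$ is

$$E\frac{\bar\Phi\big(a\sqrt{1+\gamma^2s_j^2v_j}-\gamma s_jH_j\big)}{\bar\Phi(a)}\longrightarrow Ee^{xs_jH_j-x^2s_j^2v_j/2}.$$

Dominated convergence applies because log-concavity of $\bar\Phi$ bounds the ratio by $e^{\lambda(a)\gamma s_j|H_j|}$. Now $Ee^{y|g|-y^2/2}=2\Phi(y)$, and exponential tilting gives $Ee^{y\max_hg'_{jh}-y^2/2}\to n_j$ as $y\to\infty$. Exceedances in two different blocks have probability $O\{\bar\Phi(a)^2\}$. Letting $\gamma\to0$ and then $\Lambda\to\infty$, we conclude that

$$N_\Sigma(x/\gamma)\longrightarrow\sum_jn_j\{2\Phi(s_jx)\}^{r_j}.\tag{13}$$

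Under hypothesis $j$, let $s_j=1+\delta$ and let all other $s_l$ equal $1$, where $0<\delta\le1/(48J^2)$. Define $x_k$ by $2\Phi(x_k)=2^{k/(4J)}$ for $J<k\le2J$. These points lie in a fixed compact subset of $(0,\infty)$, and

$$u_k=\log\frac{\Phi\{(1+\delta)x_k\}}{\Phi(x_k)}$$

satisfies $c\delta\le u_k\le\delta$. Under hypothesis $j$, the limit (13) at $x_k$ is

$$8^{4J^2+k^2}\big\{b_k+8^{-(j-k)^2}(e^{r_ju_k}-1)\big\},\qquad b_k=\sum_l8^{-(l-k)^2}\in[1,2].$$

Since $r_ju_k\le1$ and $r_j\le2r_k$, the second term in braces is at most $r_ku_k/2$ when $j\ne k$. When $j=k$ it is at least $r_ku_k$. The expression in braces never exceeds $4$. We can therefore fix $\Lambda$ and $\gamma$ so that, for every $j\ne k$, the values of $\log p(x_k/\gamma)$ under hypotheses $j$ and $k$ differ by at least $cJ^2\delta$.

Sample correlations are unaffected by standardization. Hence $\hat\Sigma$ is the same function of the draws of $(Z_j/s_j,g_{jl},g'_{jh})$ under every hypothesis. The Kullback–Leibler divergence between any two of its laws is consequently at most

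$$\frac B2\Big(1+\delta-\frac1{1+\delta}\Big)^2\le2B\delta^2.$$

Take $\delta=\min\{1/(48J^2),\sqrt{(\log J)/(8B)}\}$. By Fano's inequality, every rule for identifying the hypothesis has worst-case error probability at least $3/4-\log2/\log J\ge1/4$. An estimator whose uniform logarithmic error is less than half the separation identifies the hypothesis. This proves the first assertion.

For the second, use two hypotheses $j\ne k$, the single threshold $x_k/\gamma$, and $\delta=\min\{1/(48J^2),1/(2\sqrt B)\}$. Pinsker's inequality bounds their total variation distance by $1/2$, so every test again has worst-case error probability at least $1/4$. ∎
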